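# The VC-Dimension, Not the Statistical Capacity, Marks the Onset of Weak Generalization in a Perceptron with Finite-Precision Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold neuron with $N$ inputs has VC-dimension $N$ and, on inputs in general position, statistical capacity $2N$. General VC theory guarantees predictions better than guessing only when the number of samples is close to $2N$. We show that the correct number is $N$. For every fixed $\epsilon>0$, every neuron with real weights and every distribution of $b$-bit inputs, $(1+\epsilon)N$ samples suffice for an advantage over guessing that is inverse polynomial in $N$ and $b$. The degree of the polynomial is $O(1/\epsilon)$. The learning rule runs in polynomial time, reads only one label, and tolerates label noise bounded away from $\frac12$.

Conversely, with $(1-\epsilon)N$ samples every rule has exponentially small advantage for some neuron and some distribution of binary inputs. The upper bound rests on a randomized reweighting of the samples that is stable when any one sample is deleted.

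## 1 Introduction

Two numbers describe a threshold neuron with $N$ inputs and zero threshold. Its VC-dimension is $N$. Its statistical capacity is $2N$: for fixed $\epsilon>0$ and large $N$, it stores almost every labeling of $(2-\epsilon)N$ inputs in general position (Cover, 1965). Ji and Psaltis (1992) related these two quantities for general networks, and read their relation as saying that generalization takes place after memorization. Their result gives a sample size beyond which all networks of an architecture generalize. It does not say where generalization first becomes possible.

The standard formulation of that question is weak learning, which asks for an inverse polynomial advantage over guessing (Kearns and Valiant, 1994). Let $d$ be the VC-dimension and $M$ the number of samples. The error bound $d/(M+1)$ of Haussler, Littlestone and Warmuth (1994) falls below $\frac12$ at $M=2d$. Helmbold and Warmuth (1995) showed that $2d-\Omega(\sqrt{d\log d})$ samples suffice for weak learning. Goldman, Kearns and Schapire (1995) showed that some classes need $d-O(\log d)$. For a neuron with unrestricted weights we know of no distribution-free upper bound smaller than $(2-o(1))N$, even for binary inputs and unlimited computation. The range in doubt is thus the interval between the VC-dimension and the capacity.

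In this work we settle the question for inputs of finite precision. Let $a$ be the probability of classifying a new input correctly, minus $\frac12$. We prove that in the worst case over distributions of $b$-bit inputs, and for fixed $\epsilon>0$, the best attainable advantage satisfies

$$a\le 2^{-\Omega(\epsilon N)}\quad\text{if } M\le(1-\epsilon)N,\qquad\qquad a\ge \big(N(b+1)\big)^{-O(1/\epsilon)}\quad\text{if } M\ge(1+\epsilon)N .\tag{1}$$

The second inequality is the main result. It also holds for noisy labels, with an extra factor $(1-2\eta)^2$, when each label is wrong with probability at most $\eta<\frac12$.

The difficulty is that below $2N$ samples the existence of a consistent neuron is no evidence of anything, since random labels are stored just as well. Our rule therefore does not fit the labels. It uses the inputs to choose coordinates in which every neuron has a noticeable margin on a noticeable fraction of *new* inputs. It then applies the Hebb rule to a single labeled sample.

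## 2 A Relationship Between the VC-Dimension and the Onset of Generalization

### 2.1 Definitions

A *task* is a distribution of pairs $(x,y)\in\mathbb R^N\times\{\pm1\}$ together with a vector $w\in\mathbb R^N$ such that, almost surely,

$$w\cdot x\neq0\qquad\text{and}\qquad \Pr\big(y\ne \mathrm{sgn}(w\cdot x)\mid x\big)\le\eta<\tfrac12 .$$

The neuron $w$ is then the Bayes classifier, and the Bayes error is at most $\eta$. The noise may depend on $x$. A nonzero threshold is accommodated by one constant input.

A *learning rule* receives $M$ independent samples and a new input $x$, and outputs a label $\hat y$. It may be randomized, and it knows neither $w$ nor the distribution. Its *advantage* is

$$a=\Pr(\hat y=y)-\tfrac12,$$

where the probability is over the samples, the new pair $(x,y)$ and the random choices of the rule.

We say that the inputs have *$b$ bits* if their coordinates are integers of absolute value at most $2^b$. Binary $(\pm1)$ inputs are included with $b=0$.

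For nonzero inputs $x_1,\dots,x_M$, let $k$ be their rank. This is the VC-dimension of the neuron restricted to these inputs. A *basis* is a linearly independent subfamily $B$ of size $k$, and $g(B)$ denotes its Gram determinant. Put

$$\Delta=\frac{\max_B g(B)}{\min_B g(B)} .$$

For $b$-bit inputs, $g(B)$ is a positive integer, and it is at most $(N4^b)^k$ by Hadamard's inequality. Hence

$$\log_2\Delta\le N(2b+\log_2N).\tag{2}$$

### 2.2 Generalization Above the VC-Dimension

**Theorem 1** *Let $M\ge2$, $0<\epsilon<1$, $L\ge0$ and $R=\lceil 4(M+L)/\epsilon\rceil$. There is a learning rule, depending only on $M,\epsilon,L$ and reading only one of the $M$ labels, whose advantage on every task satisfies*

$$a\ \ge\ \frac{(1-2\eta)^2\,P^2}{(2MR)^{3+8/\epsilon}},\qquad\text{where}\quad P=\Pr\big(k\le(1-\epsilon)M\ \text{ and }\ \log_2\Delta\le L\big).\tag{3}$$

*Here $k$ and $\Delta$ refer to $M$ independent inputs of the task. On $b$-bit inputs the rule runs in time polynomial in $N$, $M$, $R$ and $b$.*

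Informally, generalization begins once the number of samples exceeds their own VC-dimension by a fixed fraction. For fixed $\epsilon$, the conditioning of the inputs enters only through a power of $\log\Delta$. No assumption is made on the margin or on the size of the weights.

**Corollary 1** *Let $0<\epsilon\le1$ and $M=\lceil(1+\epsilon)N\rceil$. A polynomial-time rule achieves*

$$a\ge(1-2\eta)^2\left(\frac{72N^3(b+1)}{\epsilon}\right)^{-19/\epsilon}\tag{4}$$

*on every task with $b$-bit inputs.*

*Proof.* Apply Theorem 1 with $\epsilon/(1+\epsilon)\ge\epsilon/2$ in place of $\epsilon$, and with $L$ equal to the right side of (2). Since $k\le N$, we have $P=1$. Since $M\le 2N$,

$$2MR\le 36N^2(2+2b+\log_2N)/\epsilon\le72N^3(b+1)/\epsilon .$$

The exponent in (3) is at most $3+16/\epsilon\le19/\epsilon$. ∎

Theorem 1 also relates generalization to the statistical capacity of each particular distribution. Draw $M$ inputs and label them by fair coins. Let $P_\epsilon(M)$ be the probability that some neuron has training error at most $\epsilon$. At confidence $1-\delta$, the statistical lower epsilon-capacity $C_\epsilon^-$ is the largest $M$ with $P_\epsilon(M)\ge1-\delta$.

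**Corollary 2** *Let $0<\epsilon<\frac12$ and $M\ge2$, and take $L$ equal to the right side of (2). On every task with $b$-bit inputs, the rule of Theorem 1 achieves*

$$a\ge(1-2\eta)^2\,\big(1-P_\epsilon(M)\big)^2\,(2MR)^{-3-8/\epsilon}.$$

*In particular $a\ge(1-2\eta)^2\delta^2(2MR)^{-3-8/\epsilon}$ whenever $M>C_\epsilon^-$.*

*Proof.* A neuron can fit any labels on a basis. So if $k>(1-\epsilon)M$, every labeling is fitted with training error below $\epsilon$. Hence $P\ge1-P_\epsilon(M)$. ∎

Thus for every distribution of $b$-bit inputs, weak generalization begins no later than the end of memorization. When the capacity is $2N$, Corollary 1 shows that it begins at about half that sample size.

### 2.3 No Weak Generalization Below the VC-Dimension

**Theorem 2** *Let $M<N$. For every learning rule that uses $M$ labeled samples, there is a noise-free task with inputs in $\{\pm1\}^N$ on which*

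$$a\le 2N^{5/2}\,2^{-(N-M)/2}.\tag{5}$$

The advantage is therefore smaller than every inverse polynomial once $(N-M)/\log N\to\infty$. Corollary 1 and Theorem 2 together give (1).

## 3 Bounds for the Number of Samples

### 3.1 A Constructive Methodology

Give the inputs $x_1,\dots,x_M$ masses $\gamma=(\gamma_1,\dots,\gamma_M)\ge0$, and put

$$\Sigma(\gamma)=\sum_i\gamma_ix_ix_i^T,\qquad p_i(\gamma)=\gamma_i\,x_i^T\,\Sigma(\gamma)^+x_i ,$$

where $\Sigma^+$ is the pseudoinverse. The number $p_i$ is the *leverage* of sample $i$. By the Cauchy–Schwarz inequality, it is the least $p\ge0$ such that $\gamma_ix_ix_i^T\preceq p\,\Sigma(\gamma)$. We use two properties.

* **(P1)** We have $0\le p_i\le1$, and $p_i$ does not increase when masses other than $\gamma_i$ are increased.
* **(P2)** Let $\gamma^{(z)}$ be $\gamma$ with the mass of sample $z$ set to zero. Then $\sum_{i\ne z}\big(p_i(\gamma^{(z)})-p_i(\gamma)\big)\le1$, and every term is nonnegative.

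Property (P1) follows from the description of $p_i$ just given. For (P2), note that $\sum_ip_i=\mathrm{tr}(\Sigma^+\Sigma)=\mathrm{rank}\,\Sigma$. The sum in (P2) therefore equals $\mathrm{rank}\,\Sigma(\gamma^{(z)})-\mathrm{rank}\,\Sigma(\gamma)+p_z(\gamma)\le1$.

Masses will be taken from the set

$$G=\{1,\tfrac12,\dots,2^{-(R-1)}\}\cup\{0\}.$$

Put

$$\rho=1-\frac\epsilon2,\qquad \kappa=\frac4\epsilon\ln(2MR).$$

For each sample $i$ and each nonzero $g\in G$, draw an independent random *ceiling* $\tau_{i,g}$ with

$$\Pr(\tau_{i,g}\ge p)=\exp\big(-\kappa\max(p-\rho,0)\big).\tag{6}$$

Every ceiling is at least $\rho$. It is essential that a sample has a separate ceiling for each of its possible masses.

Call $\gamma\in G^M$ *admissible* if $p_i(\gamma)\le\tau_{i,\gamma_i}$ for every $i$ with $\gamma_i>0$. The learning rule is as follows.

1) Set $\gamma_1=\dots=\gamma_{M-1}=1$ and $\gamma_M=0$.

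2) While $\gamma$ is not admissible, take the first sample whose leverage exceeds its ceiling, and lower its mass to the next value in $G$. Let $\Sigma=\Sigma(\gamma)$ when this stops.

3) Define
$$u(x)=\frac{(\Sigma^+)^{1/2}x}{\|(\Sigma^+)^{1/2}x\|}$$
if $x$ is a nonzero vector in the range of $\Sigma$, and $u(x)=0$ otherwise.

4) Given a new input $x$, output $+1$ with probability $\frac12\big(1+y_M\,u(x_M)\cdot u(x)\big)$, and $-1$ otherwise.

Step 2 lowers a mass at most $MR$ times. On $b$-bit inputs, the leverages are rational numbers with polynomially many bits and are found by linear algebra. The ceilings are used only in comparisons. Given the earlier comparisons, the ceiling being tested has density at most $\kappa$. Hence polynomially many bits of the ceilings, and of the probability in step 4, reproduce the rule except with a probability that can be made negligible compared with (3).

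### 3.2 An Upper Bound

We prove Theorem 1. We first show that a nonzero admissible vector exists. We then show that the outcome of step 2 is stable under deletion of a sample. Finally we use this stability to transfer a margin from a training input to a new input.

#### 3.2.1 Existence of Admissible Masses

**Lemma 1** *For fixed inputs and ceilings there is a coordinatewise greatest admissible vector $\Gamma$. For each $z$ there is also a greatest admissible vector $\Gamma^{(z)}$ among those with $\gamma_z=0$. Step 2 computes $\Gamma^{(M)}$.*

*Proof.* Run step 2 starting from the all-ones vector. Let $\gamma^*$ be admissible, and suppose that the current vector satisfies $\gamma\ge\gamma^*$. Suppose sample $i$ is about to be lowered. If $\gamma_i^*=\gamma_i$, then (P1) gives

$$p_i(\gamma^*)\ge p_i(\gamma)>\tau_{i,\gamma_i},$$

contradicting the admissibility of $\gamma^*$. So $\gamma_i^*<\gamma_i$, and $\gamma\ge\gamma^*$ still holds after the step.

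The procedure ends at an admissible vector, which is therefore the greatest one. The same argument applies when $\gamma_z$ is fixed at zero. ∎

**Lemma 2** *Suppose the inputs are nonzero, $k\le(1-\epsilon)M$ and $\log_2\Delta\le L$. Then $\Gamma\ne0$, whatever the ceilings.*

*Proof.* It suffices to find a nonzero $\gamma\in G^M$ all of whose leverages are at most $\rho$.

Choose a minimal nonempty set $T$ of samples with $\mathrm{rank}(T)\le(1-\epsilon)|T|$. The whole sample has this property, so $T$ exists. By minimality,

$$\mathrm{rank}(T)-\mathrm{rank}(A)\le(1-\epsilon)\big(|T|-|A|\big)\qquad\text{for all }A\subseteq T.\tag{7}$$

Let $g_{\max}$ and $g_{\min}$ be the extreme Gram determinants among the bases of $T$. All these bases can be extended to bases of the whole sample by one common set of inputs. Doing so multiplies their Gram determinants by a common factor. Hence $g_{\max}/g_{\min}\le\Delta$.

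Start with mass $1$ on $T$ and mass $0$ elsewhere. As long as some leverage exceeds $\rho$, halve the mass of such a sample. For now we impose no lower limit on the masses. Let $F$ be the determinant of $\Sigma(\gamma)$ on the span of $T$. By the Cauchy–Binet formula,

$$F=\sum_{B\text{ a basis of }T}g(B)\prod_{i\in B}\gamma_i .\tag{8}$$

Halving $\gamma_i$ multiplies $F$ by $1-p_i/2$, which is less than $\frac12(1+\frac\epsilon2)$. After $K$ halvings,

$$F\le2^M g_{\max}\,2^{-K}e^{\epsilon K/2}.\tag{9}$$

For a lower bound, write $\gamma_i=2^{-h_i}$ on $T$, so that $\sum_{i\in T}h_i=K$. Choose a basis $B$ greedily, in order of increasing $h_i$. For $s\ge1$ put $A_s=\{i\in T:h_i<s\}$. Exactly $\mathrm{rank}(T)-\mathrm{rank}(A_s)$ members of $B$ have $h_i\ge s$. Summing over $s$ and using (7), we get

$$\sum_{i\in B}h_i\le(1-\epsilon)\sum_{s\ge1}\big(|T|-|A_s|\big)=(1-\epsilon)K .$$

The term of this basis in (8) gives $F\ge g_{\min}2^{-(1-\epsilon)K}$. Comparing with (9),

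$$\epsilon K\Big(1-\frac1{2\ln2}\Big)\le M+L .$$

The factor in parentheses exceeds $\frac14$, so $K<4(M+L)/\epsilon\le R$. The procedure therefore stops, with every $h_i\le R-1$. Its final vector is the one required. ∎

#### 3.2.2 Stability Under Deletion of a Sample

Deleting a sample can cause a long cascade of further reductions in step 2, so $\Gamma^{(z)}$ may be very different from $\Gamma$. Their *distributions* can nevertheless be compared.

**Lemma 3** *Fix the inputs, an index $z$ and a vector $\gamma\in G^M$. With probabilities taken over the ceilings,*

$$\Pr(\Gamma=\gamma)\le e^{\kappa}\,\Pr\big(\Gamma^{(z)}=\gamma^{(z)}\big).\tag{10}$$

*Proof.* Let $I=\{i\ne z:\gamma_i>0\}$, and define three events.

* $E$: $\ p_i(\gamma)\le\tau_{i,\gamma_i}$ for all $i\in I$.
* $E'$: $\ p_i(\gamma^{(z)})\le\tau_{i,\gamma_i}$ for all $i\in I$.
* $H$: there is no $\beta\in G^M$ with $\beta_z=0$, $\beta\ge\gamma^{(z)}$ and $\beta\ne\gamma^{(z)}$ such that $p_i(\beta)\le\tau_{i,\beta_i}$ for every $i$ with $\beta_i>\gamma_i$.

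The events $E$ and $E'$ involve only the ceilings $\tau_{i,\gamma_i}$. The event $H$ involves only ceilings $\tau_{i,g}$ with $g>\gamma_i$. So $H$ is independent of $E$, and also of $E'$.

We claim that $\Gamma=\gamma$ implies both $E$ and $H$. It implies $E$ because $\Gamma$ is admissible. Suppose that $\Gamma=\gamma$ and that some $\beta$ violates $H$. Let $\tilde\beta$ be $\beta$ with its $z$th mass set to $\gamma_z$. Then $\tilde\beta\ge\beta$ and $\tilde\beta\ge\gamma$. By (P1),

* if $\tilde\beta_i>\gamma_i$, then $p_i(\tilde\beta)\le p_i(\beta)\le\tau_{i,\tilde\beta_i}$;
* if $\tilde\beta_i=\gamma_i>0$, then $p_i(\tilde\beta)\le p_i(\gamma)\le\tau_{i,\tilde\beta_i}$.

So $\tilde\beta$ is admissible and differs from $\gamma$, with $\tilde\beta\ge\gamma$. This contradicts $\Gamma=\gamma$ and proves the claim.

Next, $E'$ and $H$ together imply $\Gamma^{(z)}=\gamma^{(z)}$. Indeed, $E'$ says that $\gamma^{(z)}$ is admissible, so $\Gamma^{(z)}\ge\gamma^{(z)}$. If the two were different, then $\beta=\Gamma^{(z)}$ would violate $H$.

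Finally, (6), the independence of the ceilings and (P2) give

$$\frac{\Pr(E')}{\Pr(E)}\ge\exp\Big(-\kappa\sum_{i\in I}\big(p_i(\gamma^{(z)})-p_i(\gamma)\big)\Big)\ge e^{-\kappa}.$$

Therefore

$$\Pr(\Gamma=\gamma)\le\Pr(E)\Pr(H)\le e^\kappa\Pr(E')\Pr(H)\le e^\kappa\Pr\big(\Gamma^{(z)}=\gamma^{(z)}\big).\qquad∎$$

#### 3.2.3 The Margin of a New Input

Let $\Sigma$ be positive semidefinite and let $w\cdot x\neq0$. Define the *margin*

$$m(\Sigma,x)=\frac{|w\cdot x|}{\sqrt{(w^T\Sigma w)\,(x^T\Sigma^+x)}}$$

if $x$ lies in the range of $\Sigma$, and $m(\Sigma,x)=0$ otherwise. In the first case the denominator is positive, because $w$ is not orthogonal to the range of $\Sigma$. Put

$$m_0=\sqrt{\frac{\epsilon}{4M}} .$$

**Lemma 4** *Let $\Sigma$ be the matrix produced in step 2, and let $x$ be a new input. Then*

$$Q:=\Pr\big(m(\Sigma,x)\ge m_0\big)\ge\frac{P}{(2MR)^{1+4/\epsilon}} .\tag{11}$$

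*Proof.* We consider the vector $\Gamma$ built from all $M$ inputs. The rule never computes it.

There are $MR$ ceilings, and each exceeds $1-\epsilon/4$ with probability $e^{-\kappa\epsilon/4}=1/(2MR)$. The ceilings are independent of the inputs. By Lemma 2, with probability at least $P/2$ we have

$$\Gamma\ne0\qquad\text{and}\qquad p_i(\Gamma)\le1-\epsilon/4\ \text{ for all } i .$$

On this event, let $z$ maximize $\Gamma_i(w\cdot x_i)^2$. Then $\Gamma_z>0$. Put $\Sigma'=\sum_{i\ne z}\Gamma_ix_ix_i^T$. The choice of $z$ gives

$$w^T\Sigma'w\le M\,\Gamma_z(w\cdot x_z)^2 .$$

The bound on $p_z$ says that $\Gamma_zx_zx_z^T\preceq(1-\frac\epsilon4)(\Sigma'+\Gamma_zx_zx_z^T)$, which implies $\frac\epsilon4\Gamma_zx_zx_z^T\preceq\Sigma'$. Hence $x_z$ lies in the range of $\Sigma'$, and

$$x_z^T(\Sigma')^+x_z\le\frac4{\epsilon\,\Gamma_z}.$$

Multiplying the last two displayed bounds gives $m(\Sigma',x_z)\ge m_0$.

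The index $z$ depends on the unknown $w$, so we sum over its possible values. Write $J_z(\gamma)$ for the indicator of the event $m(\Sigma(\gamma^{(z)}),x_z)\ge m_0$. We have shown that

$$\frac P2\le\sum_{z=1}^M\ \mathbb E\sum_{\gamma:\ \gamma_z>0}\Pr(\Gamma=\gamma\mid x_1,\dots,x_M)\,J_z(\gamma).$$

Apply Lemma 3 to each term. Each value of $\gamma^{(z)}$ arises from exactly $R$ vectors $\gamma$ with $\gamma_z>0$. We obtain

$$\frac P2\le Re^\kappa\sum_{z=1}^M\Pr\Big(m\big(\Sigma(\Gamma^{(z)}),x_z\big)\ge m_0\Big).$$

The matrix $\Sigma(\Gamma^{(z)})$ depends only on the other $M-1$ inputs and their ceilings. It is independent of $x_z$, and by Lemma 1 it has the same distribution as $\Sigma$. Every term of the sum therefore equals $Q$. Since $e^\kappa=(2MR)^{4/\epsilon}$, this proves (11). ∎

*Proof of Theorem 1.* Condition on $\Sigma$. The labeled sample $(x_M,y_M)$ and the new pair $(x,y)$ are independent of $\Sigma$ and of each other. Put $v=\mathbb E[y\,u(x)\mid\Sigma]$. By step 4,

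$$\Pr(\hat y=y\mid\Sigma)-\tfrac12=\tfrac12\,\mathbb E\big[y_M\,u(x_M)\cdot y\,u(x)\mid\Sigma\big]=\tfrac12\|v\|^2 .\tag{12}$$

Let $Q_\Sigma=\Pr(m(\Sigma,x)\ge m_0\mid\Sigma)$. We claim that $\|v\|\ge(1-2\eta)m_0Q_\Sigma$.

If $\Sigma w=0$, then $x$ is almost surely outside the range of $\Sigma$, so $Q_\Sigma=0$ and the claim holds. Otherwise put $e=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$. For $x$ in the range of $\Sigma$ we have $\Sigma^{1/2}w\cdot(\Sigma^+)^{1/2}x=w\cdot x$. Hence, for almost all $x$,

$$e\cdot u(x)=\mathrm{sgn}(w\cdot x)\,m(\Sigma,x).$$

The noise assumption gives $\mathbb E[y\,\mathrm{sgn}(w\cdot x)\mid x]\ge1-2\eta$. Therefore

$$\|v\|\ge e\cdot v\ge(1-2\eta)\,\mathbb E[m(\Sigma,x)\mid\Sigma]\ge(1-2\eta)m_0Q_\Sigma ,$$

as claimed. Averaging (12), and using Jensen's inequality and Lemma 4, we get

$$a\ge\frac{\epsilon}{8M}(1-2\eta)^2Q^2\ge\frac\epsilon{8M}\cdot\frac{(1-2\eta)^2P^2}{(2MR)^{2+8/\epsilon}} .$$

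Since $R\ge4/\epsilon$, we have $\epsilon/(8M)\ge1/(2MR)$, and (3) follows. ∎

### 3.3 A Lower Bound

To prove Theorem 2 we draw the inputs from a thin slab between two hyperplanes parallel to the decision boundary. Distributions concentrated near the boundary were used by Goldmann, Håstad and Razborov (1992) for a related purpose. We need a robust form of a counting argument of Odlyzko (1988).

**Lemma 5** *Let $V\subset\mathbb R^N$ be a subspace of dimension at most $M<N$. At most $2^M$ points of $\{\pm1\}^N$ are at distance less than $N^{-1/2}$ from $V$.*

*Proof.* Take $N-M$ independent vectors orthogonal to $V$ as the rows of a matrix. Choose a set $J$ of $N-M$ columns whose determinant is largest in absolute value. Apply row operations to make these columns the identity matrix. By Cramer's rule, every entry then has absolute value at most $1$.

Each row $f_j$, $j\in J$, is orthogonal to $V$ and has length at most $\sqrt N$. So $|f_j\cdot x|<1$ for every point $x$ being counted. Suppose two such points $x,x'$ agree outside $J$ and differ at some $j\in J$. Then $|f_j\cdot(x-x')|=2$, which is impossible. The points are therefore determined by their $M$ coordinates outside $J$. ∎

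*Proof of Theorem 2.* Put $\theta=2^{-(N-M)/2}$, and define

$$A_w=\{x\in\{\pm1\}^N:\ |w\cdot x|\le\theta\sqrt N\},\qquad q(w)=2^{-N}|A_w| .$$

Let $\phi$ be the standard Gaussian density on $\mathbb R^N$. Under $\phi$, the variable $w\cdot x/\sqrt N$ is standard normal for each binary $x$. Hence $\mathbb E_\phi\, q\ge\theta/3$.

Draw $w$ with density proportional to $\phi(w)q(w)^{M+1}$. Almost surely $A_w$ is nonempty and $w\cdot x\ne0$ for all binary $x$. The task has inputs uniform on $A_w$ and labels $\mathrm{sgn}(w\cdot x)$. It suffices to bound the advantage averaged over $w$.

Let $x_1,\dots,x_M$ be the training inputs and $x_{M+1}$ the new input. The joint density of $w$ and these inputs is proportional to

$$\phi(w)\prod_{i=1}^{M+1}\mathbf 1\big\{|w\cdot x_i|\le\theta\sqrt N\big\}.\tag{13}$$

We record two facts about the distribution of $w$. First, $q^M$ and $q$ are nonnegatively correlated under $\phi$, so

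$$\mathbb E\,\frac1{q(w)}\le\frac{\mathbb E_\phi\,q^M}{\mathbb E_\phi\,q^{M+1}}\le\frac1{\mathbb E_\phi\,q}\le\frac3\theta .$$

Second, $q$ is nonincreasing along each ray from the origin. The factor $q^{M+1}$ can therefore only decrease the mean of $\|w\|^2$ on each ray. Hence $\mathbb E\|w\|^2\le N$.

Let $V$ be the span of $x_1,\dots,x_M$, and let $D$ be the distance from $x_{M+1}$ to $V$. By Lemma 5,

$$\Pr(D<N^{-1/2})\le\mathbb E\,\frac{2^M}{2^Nq(w)}\le3\theta .\tag{14}$$

Now reveal to the rule all the inputs and the orthogonal projection $w_V$ of $w$ on $V$. This information determines the training labels. Suppose $D\ge N^{-1/2}$. By (13), the conditional density of $t=w\cdot x_{M+1}$ is proportional to

$$\exp\Big(-\frac{(t-\mu)^2}{2D^2}\Big)\qquad\text{on }\ |t|\le\theta\sqrt N,$$

where $\mu=w_V\cdot x_{M+1}$ satisfies $|\mu|\le\sqrt N\,\|w_V\|$. The ratio of the densities at $t$ and $-t$ is

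$$\exp(2t\mu/D^2)\le\exp\big(2\theta N^2\|w_V\|\big).$$

The conditional probabilities of the two labels thus differ by at most $\tanh(\theta N^2\|w_V\|)\le\theta N^2\|w_V\|$. Using (14) and $\mathbb E\|w_V\|\le\sqrt N$, the averaged advantage of any rule is at most

$$\tfrac12\big(3\theta+\theta N^{5/2}\big)\le2N^{5/2}\theta .\qquad∎$$

## 4 Discussions

For a single neuron with inputs of finite precision, the results locate the worst-case onset of weak generalization at the VC-dimension. They have three implications.

1) Generalization need not wait for memorization to end. For inputs in general position and $(1+\epsilon)N\le M\le(2-\epsilon)N$, the neuron stores almost every labeling. If the inputs have polynomially many bits, new labels can nevertheless be predicted with inverse polynomial advantage. This does not conflict with the inequality of Ji and Psaltis (1992), which concerns all networks in a class simultaneously.

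2) What the $N$ samples supply is knowledge of the input distribution. Slightly more than $N$ unlabeled inputs and one label suffice, while slightly fewer than $N$ fully labeled samples do not. Label noise bounded away from $\frac12$ reduces the advantage but does not move the onset.

3) Corollary 1 applies to the output unit of any threshold network whose hidden layers are fixed and known. In that case $b=0$, and $N$ is the number of units feeding the output, plus one if the output threshold is nonzero. This covers, for instance, a fixed layer of product units computing Boolean monomials.

Several ingredients come from earlier work.

* Blum, Frieze, Kannan and Vempala (1998) and Dunagan and Vempala (2004) created margins by removing outliers and changing coordinates.
* Forster (2002) obtained margins by rescaling the inputs. Diakonikolas, Kane and Tzamos (2021) used his transformation to learn halfspaces with noise from polynomially many samples.
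* Cohen et al. (2015) lowered the masses of rows until all leverages are small.
* Random thresholds in a peeling process are used in differential privacy, for example by Dhulipala, Li and Liu (2023).
* Goldman, Kearns and Schapire (1995) showed that randomized hypotheses can gain an advantage from a constant number of examples in some cases.

The new step is Lemma 3, combined with the choice of the extreme sample in Lemma 4. Together they carry a margin from the training inputs to a new input without uniform convergence, when the samples barely outnumber the dimensions.

The limits of the result should also be stated. The rule makes randomized predictions and does not output a single neuron. Its guaranteed advantage is polynomially small, with a degree that grows like $1/\epsilon$. We have not shown that a constant advantage is possible below $2N$ samples. For real inputs of unlimited precision, the bound (3) decays as a power of $\log\Delta$, and we do not know whether this dependence can be removed. Networks whose hidden layers must also be learned are not covered.
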